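\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\UCB}{\mathtt{UCB}}
\newcommand{\LCB}{\mathtt{LCB}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RP}{\overline{RP}}
\newcommand{\RA}{\underline{RA}}
\newcommand{\EoR}{\texttt{EoR}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Explore on Rejection: Optimal Regret in\\ Decentralized Two-Sided Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-sided matching market with bandit feedback, $N$ players repeatedly propose to $K\ge N$ arms, and both sides have to learn their preferences. Known logarithmic regret bounds rely on a central platform, on shared information, or on an assumption tying the arms' gaps to the players' gaps. Without these aids, Pagare and Ghosh \cite{PG} obtain player-optimal regret that is polynomial in the horizon $T$, and they suspect that logarithmic regret is out of reach. We give an algorithm in their model under which every player and every arm has regret $\mathcal O(N\log T/\Delta^2)$, where $\Delta$ is the minimum gap and the means lie in $[0,1]$. A player sees only its own acceptances and rewards, nobody knows $T$ or $\Delta$, and no round is set aside for messages. An arm simply accepts a random proposer among those it cannot yet rule out. The rate is optimal for each side, even among centralized algorithms. We also show that the arms' acceptance rule decides whether logarithmic regret is possible. If an arm follows its empirical leader or uses Thompson sampling, then even centrally controlled players cannot achieve it.
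\end{abstract}

\section{Introduction}

On labor and service platforms, one side of the market (the players) makes offers and the other side (the arms) chooses among them. Neither side knows in advance how much it values a given partner. Each finds out by being matched and observing a noisy reward. The goal is to reach the matching that deferred acceptance \cite{GS} would output under the true preferences, and to lose little on the way.

Multi-armed bandits are the standard model for this problem \cite{DK,LMJ}. Most of the theory assumes that the arms already know their rankings \cite{SBS,BSS,KL,KWL}. When the arms must learn too, a new difficulty appears. The amount of exploration that the market needs depends on the arms' gaps, but only the players can explore, and they never see the arms' rewards. Earlier work deals with this in one of three ways.

\textbf{Shared information:} Pagare and Ghosh \cite{PG} obtain regret $\mathcal O(K\log T/\Delta^2)$ with a public blackboard or a broadcast of the matching. Basu \cite{Basu} uses shared flags and local messages, and bounds the pessimal regret in terms of a refined gap. Athanasopoulos, George and Dimitrakakis \cite{AGD} obtain a refined gap for the player-optimal matching with a central platform.

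\textbf{Assumptions on the gaps:} Zhang and Fang \cite{ZF} obtain logarithmic regret by passing messages through deliberate collisions. They assume sample-efficient arms whose learning problem is comparable in difficulty to that of the players. The players can then use their own progress to decide when to stop.

\textbf{A fixed exploration schedule:} The main algorithm of \cite{PG}, \texttt{CA-ETC}, uses neither device. It explores on a schedule fixed in advance, with parameters $T_\circ$ and $\gamma\in(0,1)$. Its regret bound grows like $T^\gamma$, and like $\Delta^{-2/\gamma}$ in the gap. This is the theorem that we improve.

Other recent work on two-sided learning changes the model, by allowing interviews \cite{Mir}, comparison feedback \cite{LWEL}, or arrivals and departures \cite{Gao}.

\subsection{Summary of Contributions}

\paragraph{Optimal regret from local feedback:} Our algorithm, Explore on Rejection (\EoR), gives every agent regret $\mathcal O(N\log T/\Delta^2)$ at every horizon, for arbitrary strict preferences (Theorem~\ref{thm:main}). It removes the polynomial term of \texttt{CA-ETC}, and it replaces the factor $K$ in the blackboard bound by $N$. The rate is optimal for both sides (Theorem~\ref{thm:lower}). Table~\ref{tab} compares it with earlier bounds.

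The main observation is that agents need not be told when the market has finished learning. Suppose that each player stays at its preferred available arm until it is rejected, and explores at random after a rejection. Then a player who goes unrejected for a short time is, with high probability, already at its player-optimal stable partner. This time does not depend on the gaps. So all the players who still need samples collect them simultaneously.

\paragraph{Arms that rule out logarithmic regret:} Our arms randomize among proposers until their confidence intervals separate. We prove that if an arm instead settles after $o(\log T)$ samples, then no policy of the players has logarithmic regret (Theorem~\ref{thm:hasty}). This covers the empirical leader rule and Thompson sampling. The obstruction anticipated in \cite{PG} is therefore real for such arms, and a small amount of randomization removes it.

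\paragraph{Borrowed ingredients:} Interleaving elimination with deferred acceptance, while exploring at least $N$ arms, follows \cite{KWL}. Deleting an arm after repeated collisions appears in \cite{BSS}, and random exploration without player indices in \cite{RSS}. The two moods of our players resemble those of trial-and-error learning \cite{Young}, which \cite{SFM} applies to matching markets to obtain asymptotic convergence. The arms' rule is a form of successive elimination \cite{EMM}. Theorem~\ref{thm:lower} adapts the construction of \cite{SBS}.

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|l|l|l}
 & Two-sided & Requires & Benchmark & Order of regret\\ \hline
\cite{KL} & No & broadcast & optimal & $K\log T/\Delta^2$\\
\cite{KWL} & No & shared information & optimal & $N^2\log T/\Delta^2+K\log T/\Delta$\\
\cite{ZF} & Yes & comparable gaps & optimal & $K\log T/\Delta^2$\\
\cite{Basu} & Yes & shared flags & pessimal & $K\log T/\Delta^2$\\
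\cite{AGD} & Yes & central platform & optimal & $K\log(KT/\Delta)/\Delta^2$\\
\cite{PG}, \texttt{ETGS} & Yes & blackboard & optimal & $K\log T/\Delta^2$\\
\cite{PG}, \texttt{CA-ETC} & Yes & local feedback only & optimal & $T_\circ\big(\frac{K\log T}{T_\circ\Delta^2}\big)^{1/\gamma}+T_\circ\big(\frac{T}{T_\circ}\big)^{\gamma}$\\
This paper & Yes & local feedback only & optimal & $N\log T/\Delta^2$ (tight)
\end{tabular}
\caption{Bounds in terms of the minimum gap $\Delta$ of \cite{PG}. A logarithmic factor is omitted for \texttt{CA-ETC}. Several of these papers use finer gaps, as does Theorem~\ref{thm:main}. On particular markets the refined bounds of \cite{KWL,Basu,AGD}, proved in their respective models, can be smaller than ours.}
\label{tab}
\end{table}

\section{Problem Setting}

We use the model of \cite{PG}. There are players $i\in[N]$ and arms $j\in[K]$, with $2\le N\le K$. In each round every player proposes to one arm, and every arm that receives proposals accepts exactly one. The accepted pairs in round $t$ form a matching $m_t$. A player observes whether it was accepted, and its own reward. An arm observes its proposers and its own reward. Agents know $N$, $K$ and the round number, and have private random coins.

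\paragraph{Two-sided reward model:} When $i$ and $j$ are matched, the player receives a $1$-subGaussian reward with mean $\mu^{(i)}_j\ge0$ and the arm receives one with mean $\eta^{(j)}_i\ge0$. Rewards are independent, and their distributions do not change over time. Unmatched agents receive $0$. The means of each agent are distinct and define strict orders $\succ_i$ and $\succ_j$. The \emph{count} of a pair is the number of earlier rounds in which it was matched.

\paragraph{Stable matching:} A matching is stable if there is no player and arm who both prefer each other to their assignments, where being unmatched is worst. Let $m^*$ be the player-optimal stable matching, which is also arm-pessimal. It matches every player. Every arm that $i$ prefers to $m^*(i)$ is matched to another player, so $m^*(i)$ is among the $N$ best arms of $i$.

\paragraph{Regret:} The player-optimal regret $\RP_i(T)$ is $T\mu^{(i)}_{m^*(i)}$ minus the expected total reward of player $i$ in $T$ rounds. The arm-pessimal regret $\RA_j(T)$ is defined in the same way from the mean reward $\eta^{(j)}_*$ of arm $j$ under $m^*$, which is $0$ if $j$ is unmatched. Put
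\[
R(T)=\E\,\big|\{t\le T: m_t\ne m^*\}\big|.
\]
Then $\RP_i(T)\le\mu^{(i)}_{m^*(i)}R(T)$ and $\RA_j(T)\le\eta^{(j)}_*R(T)$.

\section{Algorithms for Two-Sided Matching Markets}

\noindent\textit{Gap:} As in \cite{PG}, $\Delta$ is the smallest difference between two means of the same agent. We also use a finer quantity. Call a pair $(i,j)$ \emph{reached} if $j\succeq_i m^*(i)$. These are the proposals that deferred acceptance makes. Let $\Delta_\star\ge\Delta$ be the smallest of the numbers
\[
|\mu^{(i)}_j-\mu^{(i)}_{j'}|\quad\big((i,j)\text{ reached},\ j'\ne j\big),\qquad
|\eta^{(j)}_i-\eta^{(j)}_{h}|\quad\big((i,j),(h,j)\text{ reached},\ h\ne i\big).
\]
Let $\nu_i$ be the $\min\{2N,K\}$-th largest mean of player $i$, and define
\[
g_{ij}=\max\{\Delta_\star,\ \nu_i-\mu^{(i)}_j\},\qquad H=\max_{i}\sum_{j=1}^K\frac1{g_{ij}^2}.
\]
The arm of rank $2N+k$ has $g_{ij}\ge k\Delta$. Since $2N+\pi^2/6\le3N$, we get
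\begin{equation}\label{eq:H}
H\le\min\{K/\Delta_\star^2,\ 3N/\Delta^2\}.
\end{equation}

In round $t$, an agent's \emph{confidence interval} for a partner with count $n$ is the empirical mean plus or minus $\sqrt{12\log t/n}$. It is the whole line if $n=0$.

\subsection{Arms' Learning: Hesitant Acceptance}

A proposer is \emph{dominated} at an arm if its interval lies entirely below that of another current proposer. At least one proposer is undominated.

\begin{definition}
Let $0<\theta\le1/N$. An arm is \emph{$\theta$-hesitant} if, after every history and for every set of proposers, it never accepts a dominated proposer and accepts each undominated proposer with probability at least $\theta$.
\end{definition}

Our default is the \emph{uniform rule}, which accepts a uniformly random undominated proposer. It has $\theta=1/N$. The arms need not know anything about the players' algorithm.

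\subsection{Epoch-Based \EoR}

\noindent$\circ$ \textit{Main algorithm:} All players run Algorithm~\ref{alg}. Proposals in rounds $1$ and $2$ are arbitrary. Let $t_l=2^{2^l}$. Epoch $l\ge1$ consists of the rounds $t_{l-1}<t\le t_l$ and uses the parameters
\begin{equation}\label{eq:par}
L=\log t_l,\qquad W=\lceil 9L/\theta\rceil,\qquad B=2NKW.
\end{equation}
It is cut into \emph{phases} of $6B$ rounds, the last of which may be incomplete. Empirical means and counts are never reset.

\noindent$\diamond$ \textit{The list:} A player keeps a list of arms, which shrinks during the epoch. It \emph{drops} an arm when $N$ other arms are confidently better. It \emph{strikes} an arm after $W$ consecutive rejections by that arm, counting odd and even rounds separately. An arm that is confidently the best on the list is the player's \emph{target}.

\noindent$\diamond$ \textit{Inside a phase:} A player who has a target starts the phase \emph{calm} and proposes only to that target. One rejection makes it \emph{restless} for the rest of the phase. A restless player explores in even rounds and proposes to its target in odd rounds. A player without a target explores in every round.

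\begin{algorithm}[t]
\caption{\EoR{} in epoch $l$ (view of player $i$)}\label{alg}
\DontPrintSemicolon
$\A_i\leftarrow[K]$. For all $j$: $[\LCB_j,\UCB_j]\leftarrow(-\infty,\infty)$ and $c_{j,0},c_{j,1}\leftarrow0$\;
\For{$t=t_{l-1}+1,\dots,t_l$}{
For all $j\in[K]$, with current confidence interval $[a_j,b_j]$: $\LCB_j\leftarrow\max\{\LCB_j,a_j\}$, $\UCB_j\leftarrow\min\{\UCB_j,b_j\}$\;
\textbf{Drop} from $\A_i$ every $j$ for which at least $N$ arms $j'\in[K]$ have $\LCB_{j'}>\UCB_j$\;
The target is the first $j\in\A_i$, if any, with $\LCB_j>\UCB_{j'}$ for all $j'\in\A_i\setminus\{j\}$\;
\lIf{$t$ begins a phase}{become calm if there is a target, and restless otherwise}
\eIf{there is a target, and either the player is calm or $t$ is odd}{
propose to the target\;}{
propose to a uniformly random arm of $\A_i$, where for this draw only $\A_i$ is padded to size $N$ with the lowest-numbered other arms if $|\A_i|<N$\;}
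Let $j$ be the arm proposed to, and $e=t\bmod2$\;
\eIf{accepted}{update the empirical mean and count of $j$, and set $c_{j,e}\leftarrow0$\;}{
become restless and set $c_{j,e}\leftarrow c_{j,e}+1$\;
\lIf{$c_{j,e}=W$ and $j\in\A_i$}{\textbf{strike} $j$ from $\A_i$}}
}
\end{algorithm}

\paragraph{Theoretical Guarantees} All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Let every arm be $\theta$-hesitant and let every player run \EoR{} with parameter $\theta$. There is an absolute constant $C$ such that, in every market and for every $T\ge2$,
\[
R(T)\le C\Big(H+\frac{K^2}{\theta}\Big)\log T.
\]
In particular, suppose that the means lie in $[0,1]$ and the arms use the uniform rule. Then, for an absolute constant $C'$, every player $i$ and every arm $j$ satisfy
\[
\RP_i(T),\ \RA_j(T)\ \le\ R(T)\ \le\ C'\,\frac{N\log T}{\Delta^2}.
\]
\end{theorem}

\begin{remark}[The two terms]
The term $H\log T$ pays for the samples that both sides need. The term $K^2\log T/\theta$ pays for coordination and does not depend on the gaps. Unlike the main theorem of \cite{PG}, Theorem~\ref{thm:main} has no condition relating an input parameter to $\Delta$ or $T$.
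\end{remark}

\begin{remark}[Other arm rules]\label{rem:rules}
An arm may use the uniform rule with probability $\delta$ and otherwise pick any undominated proposer, such as the empirical leader or the one with the highest upper bound. This gives $\theta=\delta/N$, so $\delta$ affects only the second term. The proof also allows any of the arms to know their rankings and follow them. Thus one-sided and mixed markets are covered.
\end{remark}

\begin{remark}[Communication]
\EoR{} is decentralized in the sense of \cite{PG}, since every action depends only on the agent's own history. As in \texttt{CA-ETC}, each proposal is an exploration step or a deferred acceptance step. Information does travel through rejections, because a rejection triggers exploration. A reader who counts this as implicit communication may take Theorem~\ref{thm:main} to say that nothing more is needed.
\end{remark}

\section{Lower Bounds}

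In this section all rewards are Gaussian with unit variance. We first show that the rate in Theorem~\ref{thm:main} is optimal for each side.

\begin{theorem}\label{thm:lower}
Let $0<\Delta\le1/(4K)$, and consider the markets with means in $[0,1]$ and minimum gap at least $\Delta$. Take any algorithm, possibly centralized, under which every agent's regret is at most $\mathcal O(T^\alpha)$ for every $\alpha>0$ on each of these markets. Then there are two such markets on which, respectively,
\[
\liminf_{T\to\infty}\frac{\RP_N(T)}{\log T}\ge\frac{N-1}{4\Delta^2},\qquad
\liminf_{T\to\infty}\frac{\RA_N(T)}{\log T}\ge\frac{N-1}{4\Delta^2}.
\]
\end{theorem}

A hesitant arm keeps randomizing between two close proposers for order $\log T$ samples. We next consider arms that decide sooner.

\begin{definition}
In a market with two players, an arm's rule is \emph{hasty} if for every $\varepsilon>0$ there are integers $n_\varepsilon(T)=o(\log T)$ such that the following holds for all large $T$, after every history. Suppose that in a round $t\le T$ both players propose, both counts are at least $n_\varepsilon(T)$, and the empirical means differ by at least $\varepsilon$. Then the arm accepts the empirical leader with probability at least $1-1/\log^2T$.
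\end{definition}

The empirical leader rule is hasty with $n_\varepsilon=1$. Gaussian Thompson sampling adds independent $\mathcal N(0,1/n)$ noise to each empirical mean with count $n$. When both counts are at least $n$, it overturns a lead of $\varepsilon$ with probability at most $e^{-n\varepsilon^2/4}$. So it is hasty with $n_\varepsilon(T)=\lceil8\varepsilon^{-2}\log\log T\rceil$. In all other situations a hasty arm may choose arbitrarily, and may even try to signal.

For distinct $\eta_1,\eta_2\in(0,1)$, let $\mathcal M(\eta_1,\eta_2)$ be the following market with $N=K=2$. Both players and arm $2$ have means $(3/4,1/4)$, and arm $1$ has means $(\eta_1,\eta_2)$.

\begin{theorem}\label{thm:hasty}
Let arm $1$ use a hasty rule. Let the players and arm $2$ be run by any controller that observes everything except the rewards and private coins of arm $1$. Suppose that, for some $\alpha<1$, we have $\max_i\RP_i(T)=\mathcal O(T^\alpha)$ on every market $\mathcal M(\eta_1,\eta_2)$. Then on every one of these markets
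\[
\lim_{T\to\infty}\frac{\max_i\RP_i(T)}{\log T}=\infty.
\]
\end{theorem}

\begin{remark}[The role of randomization]
Take the empirical leader rule mixed with the uniform rule, as in Remark~\ref{rem:rules}. For every $\delta>0$, logarithmic regret is achievable in all markets. For $\delta=0$ it is impossible already with two players and two arms. In particular, a logarithmic bound that covers empirical leader arms needs an extra assumption on the market, such as that of \cite{ZF}.
\end{remark}

\section{Discussion and Future Work}

In terms of $N$ and $\Delta$, two-sided learning from local feedback has the same order of regret as centralized learning, provided that the arms are hesitant. We have not optimized the constants, which are large, and we make no empirical claims. Three questions remain. Deterministic UCB arms are neither hesitant nor hasty, so neither theorem applies to them. It would be interesting to replace $\Delta_\star$ by the pervasive gap of \cite{AGD} without adding messages. Finally, our players share a round counter and follow the algorithm faithfully, and we do not address unsynchronized or strategic agents.

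\appendix
\section{Appendix}

\subsection{Supporting Lemmas}

We begin with a deterministic lemma. Give each player $i$ a set $S_i$ of struck arms, initially empty. Its \emph{front} $f(i)$ is its truly best arm outside $S_i$. Adding $j$ to $S_i$ is a \emph{justified} strike if some player $h\succ_j i$ has $f(h)=j$. We do not require $j=f(i)$. Parts (a)--(c) below are the usual invariants of deferred acceptance. Part (d) is what replaces the blackboard.

\begin{lemma}\label{lem:da}
After any sequence of justified strikes, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item If some player $h\succ_j i$ has front $j$, then some such player has front $j$ after any further justified strikes.
\item For every $i$ we have $m^*(i)\notin S_i$, $f(i)\succeq_i m^*(i)$ and $|S_i|\le N-1$.
\item If all fronts are distinct, then $f=m^*$.
\item Let $\mathcal C$ be a set of players with distinct fronts, such that $f$ and $m^*$ differ somewhere on $\mathcal C$. Then there are $h\in\mathcal C$ and $i\notin\mathcal C$ such that $j=f(h)$ satisfies $i\succ_j h$, $j\notin S_i$ and $j\succeq_i m^*(i)$.
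\end{enumerate}
\end{lemma}

\begin{proof}
(a) The front of $h$ changes only when $h$ strikes $j$. That strike is justified by a player $h'\succ_j h$ with front $j$.

(b) Consider the first strike by any player $i$ of the arm $j=m^*(i)$, and let $h$ justify it. At that time $m^*(h)\notin S_h$, so $j=f(h)\succeq_h m^*(h)$. Also $j\ne m^*(h)$ and $h\succ_j i$. Hence $(h,j)$ blocks $m^*$, which is impossible. This gives the first two claims. By (a), every arm in $S_i$ is the front of another player, so $|S_i|\le N-1$.

(c) Every arm that $i$ prefers to $f(i)$ lies in $S_i$. By (a), the matching $f$ gives that arm a player it prefers to $i$. So $f$ is stable. By (b) and the optimality of $m^*$, it equals $m^*$.

(d) Continue the sequence hypothetically: while two players share a front, let the one whom that arm ranks lower strike it. These strikes are justified, so by (b) and (c) the process ends with $f=m^*$. Hence some member of $\mathcal C$ strikes its front. Let $h$ be the first to do so, let $j$ be that front, and let $i\succ_j h$ justify the strike. Until then the fronts in $\mathcal C$ are unchanged and distinct, so $i\notin\mathcal C$. At that moment $j$ is the front of $i$. Thus $j$ was not in the original $S_i$, and $j\succeq_i m^*(i)$ by (b).
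\end{proof}

\paragraph{The confidence event.} Fix an epoch $l$ with parameters \eqref{eq:par}, and put
\[
r(n)=\sqrt{12L/n},\qquad \lambda^*=192L/\Delta_\star^2 .
\]
Note that $n>192L/g^2$ implies $4r(n)<g$.

Draw all rewards in advance, so that the $n$-th match of a pair reveals the $n$-th entry of each of its two reward sequences. Let $\mathcal G$ be the event that, for all $2NK$ sequences and all $n\le t_l$, the average of the first $n$ entries is within $\sqrt{6L/n}$ of the mean. The subGaussian tail bound gives
\begin{equation}\label{eq:G}
\PP(\mathcal G^c)\le 2NK\,t_l\cdot2e^{-3L}=4NK\,t_l^{-2}.
\end{equation}
For the rest of this subsection, fix reward sequences in $\mathcal G$. The remaining randomness consists of the agents' coins, which are independent across agents and rounds.

In the epoch we have $L/2\le\log t\le L$. So every interval, including each player's $[\LCB_j,\UCB_j]$, contains the true mean and lies within $2r(n)$ of it, where $n$ is the current count. We use only two consequences for the arms. Both also hold for an arm that follows its true ranking.
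\begin{enumerate}[label=(A\arabic*),nosep]
\item Given the past and the current proposals, an arm accepts its truly best proposer with probability at least $\theta$. Indeed, that proposer is undominated.
\item If $i$ and $h$ propose to $j$, both counts exceed $\lambda^*$, and $\eta^{(j)}_h-\eta^{(j)}_i\ge\Delta_\star$, then $i$ is rejected.
\end{enumerate}

From now on $S_i$ is the set of arms that $i$ has struck in this epoch. Dropped arms do not belong to $S_i$. A strike is called justified if it is justified with respect to the fronts at the start of its round. By Lemma~\ref{lem:da}(a), simultaneous justified strikes remain justified when performed one at a time. A round is \emph{clean} if all strikes in earlier rounds of the epoch were justified.

A dropped arm is not among the player's $N$ best, so it is worse than $m^*(i)$. Therefore
\begin{equation}\label{eq:list}
j\notin S_i\ \text{ and }\ j\succeq_i m^*(i)\quad\Longrightarrow\quad j\in\A_i.
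\end{equation}
In a clean round, $f(i)$ is thus the best arm in $\A_i$, and \emph{a target, if it exists, is the front}. Lists and players' intervals only shrink, so \emph{a target remains the target until it is struck}.

\begin{lemma}\label{lem:clean}
With probability at least $1-NKt_l^{-2}$, all strikes in the epoch are justified.
\end{lemma}

\begin{proof}
Call a round \emph{open} for $(i,j)$ if it is clean and no player $h\succ_j i$ has front $j$. In such a round, each $h\succ_j i$ either proposes to a target other than $j$ or draws uniformly from at least $N$ arms. Condition on the past and on $i$ proposing to $j$. With probability at least $(1-1/N)^{N-1}\ge1/3$, no such $h$ proposes to $j$. By (A1), $i$ is therefore accepted with probability at least $\theta/3$.

Consider the first round with an unjustified strike, say of $j$ by $i$. This round is open for $(i,j)$, and by Lemma~\ref{lem:da}(a) so are all earlier rounds of the epoch. Hence $W$ successive proposals of $i$ to $j$ in open rounds of one parity were all rejected. For given $i$, $j$ and round of the first of these proposals, this has probability at most $(1-\theta/3)^W\le e^{-3L}=t_l^{-3}$. A union bound finishes the proof.
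\end{proof}

Split each complete phase into three \emph{segments} of $2B$ rounds. Each begins with an odd round and contains $B$ even rounds. A player is \emph{resting} in the phase if it is still calm at the end of the first segment, and \emph{working} otherwise.

\begin{lemma}\label{lem:phase}
With probability at least $1-3NKt_l^{-2}$, the following hold in every complete phase of the epoch whose rounds are all clean.
\begin{enumerate}[label=(\alph*),nosep]
\item Every resting player $i$ has target $m^*(i)$, and is matched with it at least $2B$ times in the phase.
\item Every working player $i$ is matched, during the phase, at least $B/(6s_i)$ times with each arm that is still in $\A_i$ at the end of the phase. Here $s_i=\max\{N,|\A_i|\}$, evaluated after the dropping step of the first round of the phase.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Chernoff bound in the following form. Suppose that each of $B$ sequential trials succeeds with conditional probability at least $p$ whenever a certain condition, determined by the past, holds. Then the probability that the condition holds in all trials and fewer than $Bp/2$ succeed is at most $e^{-Bp/8}$. This follows by coupling with a binomial variable. Note also that $W\ge18L$, because $\theta\le1/2$.

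\emph{First segment.} Consider a clean even round, and let $\mathcal C$ be the set of calm players. Each of them was accepted by its target in the preceding round, so their fronts are distinct. Suppose that one of them has a target other than its partner in $m^*$. By Lemma~\ref{lem:da}(d) and \eqref{eq:list}, there are a calm $h$ and a restless $i$ such that $j=f(h)\in\A_i$ and $i\succ_j h$. Player $i$ proposes to $j$ with probability at least $1/K$. In that case $h$ is not the best proposer, and by (A1) it is rejected with probability at least $\theta$. So $\mathcal C$ shrinks in this round with conditional probability at least $\theta/K$.

Divide the segment into $N$ blocks with $2KW$ even rounds each. For a given block, the probability that its rounds are clean, that such a calm player exists throughout, and that $\mathcal C$ does not shrink is at most $(1-\theta/K)^{2KW}\le t_l^{-3}$. Exclude these $N$ events. If a resting player had a target other than its partner in $m^*$, it would have had that target throughout the segment. Then $\mathcal C$ would have shrunk $N$ times and would be empty, a contradiction. A resting player is accepted by its target in all $2B$ rounds of the segment, so (a) follows.

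\emph{Second segment.} Fix a working player $i$ and an arm $j$. While $j\in\A_i$, the player proposes to $j$ with probability at least $1/K$ in each even round. We have $B/K=2NW\ge4W$. So, outside an event of probability $e^{-W/2}\le t_l^{-3}$, either $j$ leaves the list or $i$ proposes to it in at least $W$ even rounds of the segment.

Suppose that a player with target $j$ is still calm at the end of the segment. Then $j$ accepted that player in every round of the segment, so it rejected all the proposals of $i$. Hence $j$ has left $\A_i$. We conclude that in the third segment no calm player has its target in $\A_i$.

\emph{Third segment.} Consider an even round in which $j\in\A_i$ and no calm player has target $j$. Player $i$ proposes to $j$ with probability at least $1/s_i$. Independently, each other player does so with probability at most $1/N$. So $i$ is the only proposer, and is accepted, with probability at least $1/(3s_i)$. Since $B/(3s_i)\ge2NW/3\ge24L$, the probability that this situation lasts for the whole segment and yields fewer than $B/(6s_i)$ matches is at most $e^{-3L}=t_l^{-3}$. This proves (b).

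We excluded at most $N+2NK\le3NK$ events per phase, each of probability at most $t_l^{-3}$. There are at most $t_l$ phases.
\end{proof}

For the next two lemmas, assume that the conclusions of Lemmas~\ref{lem:clean} and~\ref{lem:phase} hold. Fix a player $i$ and put
\[
u_j=192L/g_{ij}^2\le\lambda^*,\qquad s(\lambda)=|\{j:u_j\ge\lambda\}|.
\]

\begin{lemma}\label{lem:size}
Let $0\le\lambda\le\lambda^*$. Then $s(\lambda)\ge N$. If, after the dropping step of some round, every arm in $\A_i$ has count at least $\lambda$, then $|\A_i|\le s(\lambda)$.
\end{lemma}

\begin{proof}
The $N$ best arms have $g_{ij}=\Delta_\star$ and $u_j=\lambda^*$, which gives the first claim.

Suppose that some $j\in\A_i$ has $u_j<\lambda$. Then $g_{ij}>\Delta_\star$. Hence $K>2N$ and $g_{ij}=\nu_i-\mu^{(i)}_j>4r(\lambda)$, so
\[
\UCB_j\le\mu^{(i)}_j+2r(\lambda)<\nu_i-2r(\lambda).
\]
By Lemma~\ref{lem:da}(b), at least $N$ of the player's $2N$ best arms have not been struck. If $N$ of these are in $\A_i$, each of them has lower bound at least $\nu_i-2r(\lambda)$. Otherwise one of them, say $j'$, has been dropped. At that time $N$ arms had lower bounds above $\UCB_{j'}\ge\mu^{(i)}_{j'}\ge\nu_i$, and lower bounds never decrease within the epoch. In both cases $N$ arms have lower bounds above $\UCB_j$. So $j$ would have been dropped, a contradiction.
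\end{proof}

Call a player \emph{ready} at some time if, in every later round of the epoch, it has a target and its count with that target exceeds $\lambda^*$.

\begin{lemma}\label{lem:ready}
Player $i$ is ready after at most $1248LH/B+K/N+1$ phases, unless the epoch ends earlier.
\end{lemma}

\begin{proof}
Let $\lambda_0=0$, and let $\lambda_{k+1}=\lambda_k+B/(6s(\lambda_k))$ as long as $\lambda_k\le\lambda^*$. Let $q$ be the first index with $\lambda_q>\lambda^*$. We claim that, for $k\le q$, every arm in $\A_i$ has count at least $\lambda_k$ once the player has completed $k$ working phases. This is trivial for $k=0$. If it holds for some $k<q$, then Lemma~\ref{lem:size} gives $s_i\le s(\lambda_k)$ in the next working phase, and Lemma~\ref{lem:phase}(b) gives the claim for $k+1$.

Each increment $\lambda_{k+1}-\lambda_k$ is at most $B/(6N)$. Hence
\[
\frac{qB}{6}=\sum_{k<q}s(\lambda_k)(\lambda_{k+1}-\lambda_k)
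=\sum_{j=1}^K\ \sum_{k<q:\ \lambda_k\le u_j}(\lambda_{k+1}-\lambda_k)
\le\sum_{j=1}^K\Big(u_j+\frac{B}{6N}\Big),
\]
and so $q\le1152LH/B+K/N$. After $q$ working phases all counts on the list exceed $\lambda^*$. In every later round the pair $(i,f(i))$ is reached, so $f(i)$ exceeds every other arm on the list by at least $\Delta_\star$. Its interval is therefore above theirs, and it is the target. So the player is ready.

Now let $q'=\lfloor\lambda^*/(2B)\rfloor+1$. Since $H\ge\Delta_\star^{-2}$, we have $q'\le96LH/B+1$. After $q'$ resting phases, Lemma~\ref{lem:phase}(a) shows that the target is $m^*(i)$ and that its count exceeds $\lambda^*$. This arm is never struck, so the player is ready in this case too.

Among $q+q'$ phases, the player is working in at least $q$ or resting in at least $q'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an epoch $l$, and assume $\mathcal G$ and the conclusions of Lemmas~\ref{lem:clean} and~\ref{lem:phase}. By \eqref{eq:G}, this fails with probability at most $8NKt_l^{-2}$.

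Consider a round after all players have become ready, and suppose that two players share a front $j$. Let $i$ be the one whom $j$ ranks lower. By Lemma~\ref{lem:da}(a), some player $h\succ_j i$ has front $j$ in every later round. Until $i$ strikes $j$, both propose to $j$ in every odd round. Both pairs are reached and both counts exceed $\lambda^*$, so $i$ is rejected by (A2). Hence a strike occurs within $2W$ rounds.

There are at most $N(N-1)$ strikes in the epoch. So the fronts are distinct at most $2N^2W$ rounds after all players are ready. They then equal $m^*$ by Lemma~\ref{lem:da}(c), and by Lemma~\ref{lem:da}(b) they never change again. At the start of the next phase all players are calm and propose according to $m^*$. Nobody is rejected, so $m_t=m^*$ for the rest of the epoch.

By Lemma~\ref{lem:ready}, the number of rounds of the epoch with $m_t\ne m^*$ is therefore at most
\[
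6B\Big(\frac{1248LH}{B}+\frac KN+2\Big)+2N^2W
\le7488LH+38K^2W
\le\Big(7488H+\frac{380K^2}{\theta}\Big)L .
\]
Here we used $K/N+2\le3K/N$ and $W\le10L/\theta$. The bound holds trivially if the epoch ends before these steps are completed. The failure event adds at most $t_l\cdot8NKt_l^{-2}$ to the expectation.

An epoch that meets $[1,T]$ has $t_{l-1}<T$, so $L<2\log T$. The values of $L$ double from epoch to epoch, so they sum to at most $4\log T$. Also $\sum_{l\ge1}1/t_l<1/3$. Including the first two rounds,
\[
R(T)\le\Big(29952\,H+\frac{1520K^2}{\theta}\Big)\log T+3NK+2 .
\]
This proves the first claim. If the means lie in $[0,1]$, then $\Delta\le1/(K-1)\le2/K$. With $\theta=1/N$ this gives $K^2/\theta\le4N/\Delta^2$, and the second claim follows from \eqref{eq:H}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following consequence of the divergence decomposition and the Bretagnolle--Huber inequality \cite[Lemma 15.1 and Theorem 14.2]{LS}. Suppose that two markets differ in a single mean, by $2\Delta$. Let $\PP$ and $\PP'$ be the laws of the interaction, and let $Z$ be the number of matches of the affected pair in $T$ rounds. Then $\KL(\PP\|\PP')=2\Delta^2\E Z$, and
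\begin{equation}\label{eq:BH}
\PP(Z\ge T/2)+\PP'(Z<T/2)\ge\tfrac12\exp(-2\Delta^2\,\E Z).
\end{equation}

\emph{Players.} Let $\eta^{(j)}_i=1-i\Delta$ for all $i,j$. Let $\mu^{(i)}_i=3/4$ for all $i$, let $\mu^{(i)}_N=3/4-\Delta$ for $i<N$, and let $\mu^{(i)}_j=j\Delta\le1/4$ in all other cases. The arms share one ranking, so the stable matching is unique and is obtained by letting the players choose in order. It matches player $i$ with arm $i$.

Fix $i<N$, and form a second market by raising $\mu^{(i)}_N$ to $3/4+\Delta$. There the stable partner of player $i$ is arm $N$. Both markets have minimum gap $\Delta$, and in both the stable partner of $i$ is its best arm. Let $Z_i$ count the matches of player $i$ with arm $N$. The regret of $i$ is at least $\Delta\,\E Z_i$ in the first market and at least $\Delta\,\E'[T-Z_i]$ in the second. By Markov's inequality, the left side of \eqref{eq:BH} is $\mathcal O(T^{\alpha-1})$ for every $\alpha>0$. Thus
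\[
\liminf_{T\to\infty}\frac{\E Z_i}{\log T}\ge\frac1{2\Delta^2}.
\]
In the first market, player $N$ never earns a mean above $3/4$, and it loses at least $1/2$ whenever another player is matched with arm $N$. So $\RP_N(T)\ge\frac12\sum_{i<N}\E Z_i$, which gives the first bound.

\emph{Arms.} Exchange the roles. Let $\mu^{(i)}_j=1-j\Delta$ for all $i,j$. Let $\eta^{(j)}_j=3/4$ for $j\le N$, let $\eta^{(j)}_N=3/4-\Delta$ for $j<N$, and let $\eta^{(j)}_i=i\Delta$ otherwise. Now the arms choose in order, and arm $j\le N$ gets player $j$. For $j<N$, raising $\eta^{(j)}_N$ to $3/4+\Delta$ makes player $N$ both the best player and the stable partner of arm $j$. Let $Z'_j$ count the matches of arm $j$ with player $N$. The same argument, applied to the regret of arm $j$, gives $\liminf\E Z'_j/\log T\ge1/(2\Delta^2)$. Finally, $\RA_N(T)\ge\frac12\sum_{j<N}\E Z'_j$. \qed

\subsection{Proof of Theorem~\ref{thm:hasty}}

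Suppose that on some market $\mathcal M(\eta_1,\eta_2)$, with law $\PP$, we have $\max_i\RP_i(T)\le c\log T$ for a constant $c>0$ and infinitely many $T$. All limits below are taken along these $T$. The unique stable matching gives arm $1$ its preferred player. The preferences of arm $2$ play no role, so we may assume $\eta_1>\eta_2$. We will find a market on which the regret is not $\mathcal O(T^\alpha)$.

\emph{Step 1: arm $1$ is rarely contested.} Call a round a \emph{contest} if both players propose to arm $1$. In the first $T$ rounds, let $D$ be the number of contests and let $Z$ be the number of matches of player $2$ with arm $1$. Player $1$ never earns a mean above $3/4$, and it loses at least $1/2$ in each round counted by $Z$. So $\RP_1(T)\ge\E Z/2$. The players' total mean reward in a round is at most $1$, and it is $3/4$ in a contest. So $\RP_1(T)+\RP_2(T)\ge\E D/4$. Put
\[
M=\lceil100c\log T\rceil,\qquad F=\{Z\le M,\ D\le M\}.
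\]
Markov's inequality gives $\PP(F)\ge0.9$.

Fix $\varepsilon>0$ such that $4\varepsilon\le\eta_1-\eta_2$, $\eta_1+\varepsilon<1$ and $2400c\varepsilon^2<1-\alpha$. Let $n_0=\max\{n_\varepsilon(T),\lceil\sqrt{\log T}\rceil\}$. Then $n_0\to\infty$ and $n_0=o(\log T)$, so $n_0<M$ for large $T$.

\emph{Step 2: freezing the arm.} Let $Y_{k,n}$ be the reward of arm $1$ at its $n$-th match with player $k$, and let $\bar Y_{k,n}$ be the average of $Y_{k,1},\dots,Y_{k,n}$. We will vary the law of the table $Y$. All other randomness stays independent of $Y$ and keeps its law.

Let $\tau$ be the first round at whose end both counts at arm $1$ are at least $n_0$, with $\tau=\infty$ if there is none. The \emph{frozen} system uses the same randomness as the real one, except that after round $\tau$ arm $1$ accepts player $1$ in every contest. Let $\tilde F$ be the event $F$ for the frozen system, and let
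\[
V=\{\bar Y_{1,n}-\bar Y_{2,n'}\ge\varepsilon\ \text{ for all }n\ge n_0\text{ and }n_0\le n'\le M\}.
\]
The two systems agree until the real arm accepts player $2$ in a contest after $\tau$. Suppose that exactly one of $F$ and $\tilde F$ occurs. Then the first disagreement happens by round $T$, in one of the first $M$ contests, and while the count of player $2$ is at most $M$. Given any table in $V$, hastiness bounds the probability of this by $M/\log^2T=o(1)$. Therefore:
\begin{equation}\label{eq:couple}
\text{if $V$ has probability $1-o(1)$, then the probabilities of $F$ and $\tilde F$ differ by $o(1)$.}
\end{equation}
Since $n_0\to\infty$, the strong law of large numbers gives $\PP(V)\to1$. So $\PP(\tilde F)\ge0.9-o(1)$.

\emph{Step 3: one row of the table is barely used.} For $k=1,2$, let $\tilde F_k$ be the event that $\tilde F$ occurs and that player $k$ is matched with arm $1$ at most $n_0$ times in the first $\min\{\tau,T\}$ rounds. By the definition of $\tau$, we have $\tilde F=\tilde F_1\cup\tilde F_2$. Passing to a subsequence, fix $k$ with $\PP(\tilde F_k)\ge0.4$.

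The controller does not observe $Y$, and the frozen arm ignores it after round $\tau$. So on $\tilde F_k$, changing the entries $Y_{k,n}$ with $n>n_0$ and the entries $Y_{2,n}$ with $n>M$ alters no proposal or acceptance of the frozen system up to round $T$. Hence the event $\tilde F_k$ does not depend on these entries.

\emph{Step 4: change of measure.} Put $x=\eta_2+3\varepsilon$ if $k=1$, and $x=\eta_1$ if $k=2$. Let $\QQ$ be the law under which the entries of $Y$ are independent unit-variance Gaussians with the following means:
\[
\begin{array}{c|ccc}
 & n\le n_0 & n_0<n\le M & n>M\\ \hline
Y_{1,n} & \eta_1 & x & x\\
Y_{2,n} & \eta_2 & x-3\varepsilon & x+\varepsilon
\end{array}
\]
For either value of $k$, the laws $\QQ$ and $\PP$ differ only in entries on which $\tilde F_k$ does not depend. So $\QQ(\tilde F_k)\ge0.4$. Under $\QQ$, all means in the first row are at least $x$, and the first $M$ means in the second row are at most $x-3\varepsilon$. The strong law, applied to the centered entries, gives $\QQ(V)\to1$. By \eqref{eq:couple}, $\QQ(F)\ge1/3$ for large $T$.

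Let $\PP'$ be the law for the market $\mathcal M(x,x+\varepsilon)$. This market does not depend on $T$. Summing the Gaussian divergences entry by entry,
\[
\KL(\QQ\|\PP')\le2n_0\cdot\tfrac12+M\cdot\tfrac12(4\varepsilon)^2=n_0+8\varepsilon^2M .
\]
The data processing inequality gives $\KL(\QQ\|\PP')\ge\QQ(F)\log(1/\PP'(F))-\log2$. Hence
\[
\PP'(F)\ge\exp\big(-3(n_0+8\varepsilon^2M+\log2)\big)=T^{-2400c\varepsilon^2-o(1)} .
\]
In $\mathcal M(x,x+\varepsilon)$, arm $1$ is both the best arm and the stable partner of player $2$. That player loses at least $1/2$ in each round in which it is not matched with arm $1$. So, along our subsequence,
\[
\RP_2(T)\ge\tfrac12(T-M)\,\PP'(F)\ge T^{\,1-2400c\varepsilon^2-o(1)} .
\]
Since $1-2400c\varepsilon^2>\alpha$, this contradicts the hypothesis. \qed

\end{document}
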